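\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage[ruled]{algorithm2e}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eop}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf
Event-triggered Approximate Byzantine Consensus in Known Networks\\
with Polylogarithmically Many Package Relays per Node and Fault}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
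We study how often an agent must transmit to reach approximate consensus over multi-hop relays when up to $f$ of the $n$ agents are Byzantine. The agents know the directed graph and share a clock, and the link delays have an unknown bound $\tau$. We give an event-triggered algorithm that works in every network where any deterministic algorithm does. It reduces an initial disagreement $V_0$ to the error level $c$ with $O(f\log^3 n\,(\log\tau+\log(2V_0/c)))$ transmissions at each normal agent, relays included. A transmission is one package, which holds up to $2n^f$ numbers. The agents can stop afterwards if they know bounds on $\tau$ and $V_0$. The key is a result on graphs: every directed graph has a fixed transmission order, with $O(\kappa\log^3 n)$ turns per node, that preserves all reachability left after any $\kappa$ nodes are removed. Such an order may need $\Omega(\log n/\log\log n)$ turns at some node even for $\kappa=1$.
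\end{abstract}

\section{Introduction}

In approximate Byzantine consensus, the normal agents of a network must bring their states close together while some agents send arbitrary data \cite{dlpsw}. The standard tools in control are the mean subsequence reduced (MSR) algorithms, which succeed on robust graphs \cite{leblanc,vtl}. Relaying messages over several hops weakens this requirement \cite{su,yi24}. When relaying is unrestricted, the solvable networks are known exactly. They are described by connectivity for undirected graphs \cite{dolev} and by the 3-reach condition for directed graphs \cite{tv,stv}.

The price of this resilience is communication. The algorithm in \cite{stv} floods values along all paths, and the one in \cite{tv} goes through the possible fault sets one after another. Even for reliable broadcast, reducing the cost of flooding is a subject of its own \cite{bonomi}. Bundling messages helps, but information may have to travel on the order of $n$ hops. If every node sends a bundle for each hop, then the work of a single node grows linearly with the network.

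Yuan and Ishii \cite{yi22} approached this problem by combining the multi-hop MSR algorithm with event-triggered communication, which had been used for one hop in \cite{wang}. They proposed the \emph{package relay model}, where a node holds back relayed values and sends them together at its own events. The savings were shown by simulation. Their analysis assumes a delay bound for entire paths, uses a triggering threshold that is exponentially small in the number of normal nodes, and does not bound the number of transmissions. This leaves a basic question: can package relays deliver the full resilience of multi-hop communication while each node transmits only rarely?

In this paper, we answer it affirmatively for networks whose nodes know the graph and share a clock. With at most $f$ Byzantine nodes, our algorithm runs in phases that cost each node $O(f\log^3 n)$ packages. If the link delays are bounded by an unknown $\tau$, then each phase after the first $\lceil\log_2\tau\rceil$ halves the disagreement in excess of the triggering threshold. This holds under the 3-reach condition, which every deterministic algorithm needs. To our knowledge, no earlier algorithm for all such networks has a per-node bound sublinear in $n$, even for $f=1$ and synchronous links. Moreover, the limiting error is at most the threshold itself.

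As in \cite{yi22}, we count packages and not bits; a package holds up to $2n^f$ numbers. For $(2f+1)$-connected networks with $n>3f$, which include all solvable undirected ones, we also give a variant with scalar messages. It uses $O(f^2+f\log n)$ messages per phase on average over the nodes.

The difficulty is to decide when a relay should speak. The surviving routes depend on the unknown faults, and different routes visit the same nodes in different orders. We show that one short transmission order serves all fault sets at once, with no spare connectivity. The construction draws on recent graph algorithms. Hierarchies of well-linked separators were used for fault-tolerant labels and sparse subgraphs in \cite{lps,hsw}. Shortening a path level by level in such a hierarchy appears in \cite{bbst}. Arranging in-trees and out-trees in topological order is used in \cite{hjs} to preserve distances approximately in the absence of faults. What we add is an order that preserves reachability exactly under node removals. In the consensus rule, keeping one record per candidate fault set follows \cite{stv}, and relaying extreme values before moving to their midpoint follows \cite{cfn}.

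Section~II sets up the model. Section~III gives the algorithm, the schedule, and the graph condition. The main theorem is stated and proved in Section~IV. Section~V treats two families of networks, giving a lower bound for schedules and the scalar variant. Section~VI closes with open questions.

\section{Preliminaries}

\subsection{Network Model}

The network is a directed graph $\G=(\V,\mathcal{E})$ with $n\ge2$ nodes, where $(j,i)\in\mathcal{E}$ means that $j$ can send to $i$. A walk may repeat nodes, and a path may not. We write $\G[C]$ for the subgraph induced by $C$ and $\G-X$ for $\G[\V\setminus X]$. For $i\notin X$, the \emph{reach set} $\R_i(X)$ consists of the nodes that have a path to $i$ in $\G-X$, including $i$. By a component we always mean a strongly connected component. Throughout,
\[
h=\lceil\log_2 n\rceil+1 .
\]

\subsection{Communication Model}

Time is discrete, and node $i$ has the state $x_i[k]\in\mathbb{R}$ at time $k$. In one \emph{transmission}, a node sends one package to its out-neighbors. A package sent between normal nodes at time $k$ arrives at one of the times $k+1,\dots,k+\tau$. The bound $\tau$ concerns single links, and the nodes need not know it. In each step, a node first receives, then computes, and then transmits. A receiver knows which neighbor sent a package. No signatures are used.

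\subsection{Threat Model}

The nodes are divided into the normal set $\N$ and the adversary set $\A$. The nodes in $\A$ are Byzantine: they may send anything at any time, send different data to different neighbors, or stay silent. The adversary also chooses the delays.

The set $\A$ is an unknown member of a family $\F$ of subsets of $\V$. Each member has at most $f$ nodes, where $f\ge1$. Our main case is the \emph{$f$-total model}, in which $\F$ consists of all such sets. Locally bounded adversaries are covered as well, but $f$ always bounds their total number.

\begin{assumption}\label{ass}
The normal nodes know $\G$, $\F$, and the current time $k$.
\end{assumption}

\subsection{Resilient Consensus}

\begin{definition}
An algorithm reaches \emph{resilient consensus at the error level $c$} if the following hold for all initial states, all $\A\in\F$, all attacks, and all admissible delays.
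\begin{enumerate}
\item Safety: Every normal state remains between the smallest and the largest initial normal state.
\item Agreement: $\limsup_{k\to\infty}|x_i[k]-x_j[k]|\le c$ for all $i,j\in\N$.
\end{enumerate}
\end{definition}

\section{Event-triggered Algorithm Design}

We first describe the algorithm for an arbitrary transmission order. We then construct the order and state the graph condition.

\subsection{The Scheduled Midpoint Algorithm}

A \emph{schedule} $\sigma$ is a finite sequence of nodes. Its \emph{load} is the largest number of times that a node occurs in it.

Time is divided into phases $p=1,2,\dots$. A phase has one \emph{slot} for each position of $\sigma$, owned by the node at that position. Each slot of phase $p$ lasts $\lambda_p$ steps, where $\lambda_1\le\lambda_2\le\cdots$ are positive integers. The default is $\lambda_p=2^{p-1}$.

Let $c_0\ge0$ be the triggering threshold. Denote by $\lfloor x\rfloor_{c_0}$ and $\lceil x\rceil_{c_0}$ the value $x$ rounded down and up to a multiple of $c_0$. For $c_0=0$, both equal $x$. Each normal node runs Algorithm~1. It discards malformed packages and those labeled with a phase other than the current one.

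\begin{algorithm}[t]
\caption{Phase $p$ at normal node $i$}

1) \emph{Reset step.} Create a table which, for each $F\in\F$ with $i\notin F$, has the entries
\[
\overline{y}_i^F=\lfloor x_i\rfloor_{c_0},\qquad
\underline{y}_i^F=\lceil x_i\rceil_{c_0}.
\]

2) \emph{Transmit step.} At the start of each slot owned by $i$, send the table with the label $p$, unless the same table has already been sent in this phase.

3) \emph{Receive step.} Whenever a table arrives from an in-neighbor $j$, set
\[
\overline{y}_i^F\leftarrow\max\{\overline{y}_i^F,\overline{y}_j^F\},\quad
\underline{y}_i^F\leftarrow\min\{\underline{y}_i^F,\underline{y}_j^F\}
\]
for each $F\in\F$ with $i,j\notin F$.

4) \emph{Update step.} At the end of the phase, compute
\[
a_i=\max\{x_i,\min_F\overline{y}_i^F\},\quad
b_i=\min\{x_i,\max_F\underline{y}_i^F\},
\]
and set $x_i\leftarrow(a_i+b_i)/2$.
\end{algorithm}

The entries for $F$ record the extreme values heard over routes that avoid $F$. Step~4 thus ignores any extreme value that one admissible fault set could have produced. This is the role played by message covers in multi-hop MSR algorithms \cite{su,yi22}. After its first transmission in a phase, a node is triggered only if an entry has moved, which for $c_0>0$ means a move of at least $c_0$. The adversary can cause such moves, but it cannot create slots.

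\subsection{The Notion of Resilient Schedules}\label{sec:schedule}

A schedule \emph{carries} a walk if the nodes of the walk form a subsequence of it. Deleting the cycles of a carried walk leaves a carried path with the same ends.

\begin{definition}
A schedule is \emph{$\kappa$-resilient} if, for every $X\subset\V$ with $|X|\le\kappa$, every $v\notin X$, and every $u\in\R_v(X)$, it carries a path from $u$ to $v$ in $\G-X$.
\end{definition}

Repeating a list of all nodes $n$ times gives such a schedule with load $n$. To do better, we decompose the graph.

\emph{Clusters.} The components of $\G$ are the clusters of depth 1. For a cluster $C$, call $T\subseteq C$ \emph{balanced} if every component of $\G[C\setminus T]$ has at most $|C|/2$ nodes. Fix a balanced set $T_C$ of minimum size, called the \emph{separator} of $C$. It is nonempty because $\G[C]$ is strongly connected. The components of $\G[C\setminus T_C]$ are the \emph{children} of $C$. They are clusters whose depth is one more than that of $C$.

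Any two clusters are nested or disjoint. Sizes at least halve with each step in depth, so a node lies in at most $h$ clusters. Each node lies in exactly one separator $T_C$, and its \emph{level} is the depth of this $C$.

\emph{The schedule.} Choose a root in each cluster $C$. Let $I(C)$ list the nodes of $C$ by nonincreasing distance to the root in $\G[C]$. Let $O(C)$ list them by nondecreasing distance from the root. Number the children $C_1,\dots,C_s$ topologically, so that edges between different children go from lower to higher numbers. Define recursively the concatenation
\[
W(C)=I(C)\,O(C)\,W(C_1)\cdots W(C_s).
\]
Let $W$ be the concatenation of $W(C)$ over the clusters of depth 1, again in topological order. Let $U$ list every node once. Our schedule is
\begin{equation}\label{eq:sigma}
\sigma_\kappa=(W\,U)^{2\kappa h^2+1},
\end{equation}
where the exponent denotes repetition. A node occurs twice in $W$ for each cluster containing it. Hence, the load of $\sigma_\kappa$ is at most
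\begin{equation}\label{eq:load}
(2h+1)(2\kappa h^2+1).
\end{equation}

\subsection{The Graph Condition}

The following is the condition of \cite{stv}, written for a general family $\F$.

\begin{definition}
The pair $(\G,\F)$ satisfies the \emph{3-reach condition} if
\[
\R_i(B\cup F)\cap\R_j(B\cup F')\ne\emptyset
\]
for all $B,F,F'\in\F$, $i\notin B\cup F$, and $j\notin B\cup F'$.
\end{definition}

The strongly robust graphs of \cite{yi22} satisfy it. Indeed, $r$-strong robustness with $l$ hops gives the following for every $B\in\F$. Of any two disjoint nonempty subsets of $\V\setminus B$, one contains a node $w$ that is reached from outside that subset by $r$ paths in $\G-B$, each of at most $l$ hops, sharing only $w$. Now, a path in $\G-B$ can enter $\R_i(B\cup F)$ only from a node of $F$, and similarly for $\R_j(B\cup F')$. If these two sets were disjoint, then $F$ or $F'$ would have $r$ nodes within $l$ hops of a node outside it. Both the $(r-1)$-total and the $(r-1)$-local model exclude this.

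\section{Consensus Analysis}

Let $V_p$ be the difference between the largest and the smallest normal state after phase $p$, with $V_0$ its initial value. Let $p_\tau$ be the number of phases with $\lambda_p<\tau$. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $c>0$.

(a) If $(\G,\F)$ violates the 3-reach condition, then no deterministic algorithm reaches resilient consensus at the error level $c$, even with $\tau=1$ and unlimited communication.

(b) Suppose that the condition holds and $p_\tau<\infty$. Then Algorithm~1 with the schedule $\sigma_{2f}$ is safe, each normal node transmits at most $K=15fh^3$ times per phase, $V_p$ is nonincreasing, and
\begin{equation}\label{eq:rate}
V_p\le c_0+2^{-(p-p_\tau)}V_0,\qquad p\ge p_\tau .
\end{equation}
In particular, let $c_0\le c/2$, $\lambda_p=2^{p-1}$, and $V_0>c$. Then the normal states are permanently within $c$ of each other after each normal node has made at most
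\begin{equation}\label{eq:count}
15fh^3\big(\lceil\log_2\tau\rceil+\lceil\log_2(2V_0/c)\rceil\big)
\end{equation}
transmissions.
\end{theorem}

The proof rests on a property of the schedule that requires no condition on the graph.

\begin{theorem}\label{thm:schedule}
For every directed graph and every integer $\kappa\ge1$, the schedule $\sigma_\kappa$ is $\kappa$-resilient. Its load is $O(\kappa\log^3n)$.
\end{theorem}

\subsection{Resilience of the Schedule}

We show that a well-chosen path meets the separators of the damaged clusters only a few times. Between two such visits, one copy of $W$ suffices. The first lemma is the usual exchange argument showing that a minimum separator is well linked; compare \cite{lps,hsw}.

\begin{lemma}\label{lem:linked}
Let a cluster $C$ be the disjoint union of $Y_1$, $S$, and $Y_2$, with no edge from $Y_1$ to $Y_2$. Then
\[
|S|\ge\min\{|T_C\cap Y_1|,\,|T_C\cap Y_2|\}.
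\]
\end{lemma}

\emph{Proof:} Let $Y$ be the smaller of $Y_1$ and $Y_2$, so that $|Y|\le|C|/2$. Put $T'=(T_C\setminus Y)\cup S$. A component of $\G[C\setminus T']$ avoids $S$, so it lies entirely in $Y_1$ or entirely in $Y_2$. If it lies in $Y$, it has at most $|C|/2$ nodes. Otherwise it avoids $T_C$, and the same bound holds. Thus $T'$ is balanced. By minimality,
\[
|T_C|\le|T'|\le|T_C|-|T_C\cap Y|+|S|,
\]
which gives $|S|\ge|T_C\cap Y|$. \eop

Fix $X\subset\V$, $v\notin X$, and $u\in\R_v(X)$. For a path, let $n_d$ be its number of nodes of level $d$. Among the paths from $u$ to $v$ in $\G-X$, let $P$ be one for which $(n_1,\dots,n_h)$ is lexicographically smallest.

\begin{lemma}\label{lem:few}
For each cluster $C$, the path $P$ contains at most $2|X\cap C|+2\log_2n$ nodes of $T_C$.
\end{lemma}

This bound covers all visits of $P$ to $C$ together. Hence the costs of different depths will add up rather than multiply.

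\emph{Proof:} Write $T=T_C$ and $q=|X\cap C|$, and let $d$ be the depth of $C$. Let $t_1,\dots,t_m$ be the nodes of $T$ on $P$, in order. We may assume $D:=m-2q-2\ge0$, since otherwise the bound follows from $n\ge2$.

For $w,w'\in C\setminus X$, let $\rho(w,w')$ be the least number of nodes of $T$ on a path from $w$ to $w'$ in $\G[C\setminus X]$, not counting $w$. It is infinite if there is no such path. The function $\rho$ satisfies the triangle inequality. We claim that
\begin{equation}\label{eq:geodesic}
\rho(t_a,t_b)\ge b-a,\qquad a<b .
\end{equation}
Suppose not. Replace the part of $P$ between $t_a$ and $t_b$ by a path attaining $\rho(t_a,t_b)$, and delete cycles. The cluster $C$ has no node of level less than $d$, and its nodes of level $d$ are those of $T$. Therefore $n_1,\dots,n_{d-1}$ do not increase while $n_d$ decreases. This contradicts the choice of $P$.

Next, we grow two balls from the ends of the sequence. For integers $r,s\ge0$, define
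\begin{align*}
A_r&=\{t\in T\setminus X:\ \rho(t_a,t)\le r\text{ for some }a\le q+1\},\\
B_s&=\{t\in T\setminus X:\ \rho(t,t_b)\le s\text{ for some }b\ge m-q\}.
\end{align*}
Then $|A_0|=|B_0|=q+1$. By \eqref{eq:geodesic}, a common node of $A_r$ and $B_s$ would give $r+s\ge m-2q-1$. Hence
\begin{equation}\label{eq:disjoint}
A_r\cap B_s=\emptyset\quad\text{if } r+s\le D .
\end{equation}

Let $r+s<D$, and suppose that $|A_r|\le|B_s|$. Let $Y_1$ be the set of all $w\in C\setminus X$ with $\rho(t_a,w)\le r$ for some $a\le q+1$. Put
\[
S=(X\cap C)\cup(A_{r+1}\setminus A_r),\qquad Y_2=C\setminus(Y_1\cup S).
\]
An edge from $Y_1$ to $C\setminus Y_1$ ends either in $X$ or at a node of $T$ that belongs to $A_{r+1}\setminus A_r$. Thus no edge goes from $Y_1$ to $Y_2$. We have $T\cap Y_1=A_r$, and \eqref{eq:disjoint} gives $B_s\subseteq T\cap Y_2$. Lemma~\ref{lem:linked} now yields $q+|A_{r+1}|-|A_r|\ge|A_r|$, that is,
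\[
|A_{r+1}|-q\ge2(|A_r|-q).
\]
If instead $|A_r|>|B_s|$, we reverse all edges. This preserves the statement of Lemma~\ref{lem:linked}. It also exchanges the roles of the two balls, because between nodes of $T$ it does not matter which end is left uncounted. We obtain
\[
|B_{s+1}|-q\ge2(|B_s|-q).
\]

Start from $r=s=0$ and enlarge the smaller ball $D$ times. The product $(|A_r|-q)(|B_s|-q)$ starts at 1 and at least doubles each time. At the end, the balls are still disjoint by \eqref{eq:disjoint}, so the product is at most $(n/2)^2$. Therefore $D\le2\log_2n-2$, which gives $m\le2q+2\log_2n$. \eop

Call a cluster \emph{damaged} if it meets $X$, and \emph{intact} otherwise. Let $Z$ be the union of the separators of the damaged clusters. Note that $X\subseteq Z$.

\begin{lemma}\label{lem:sweep}
For every path $Q$ in $\G-Z$, the sequence $W$ carries a walk in $\G-X$ with the same ends as $Q$.
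\end{lemma}

\emph{Proof:} A node outside $Z$ lies in the separator of an intact cluster. Hence it lies in a unique maximal intact cluster. The maximal intact clusters $C$ are pairwise disjoint, and their sequences $W(C)$ are disjoint blocks of $W$.

Suppose that an edge goes from such a cluster $C$ to another one, $C'$. If some cluster contains both, then they lie in different children of the smallest such cluster. If none does, they lie in different clusters of depth 1. In both cases, the topological order places $W(C)$ before $W(C')$. Consequently, $Q$ visits the maximal intact clusters in the order of their blocks, spending one contiguous stretch in each cluster it visits.

Replace the stretch in $C$ by a shortest path in $\G[C]$ from its first node to the root, followed by a shortest path from the root to its last node. This walk avoids $X$ and is carried by $I(C)O(C)$. Joining these walks proves the lemma. \eop

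\emph{Proof of Theorem~\ref{thm:schedule}:} Let $|X|\le\kappa$, and let $m$ be the number of nodes of $Z$ on $P$. A damaged cluster has $|X\cap C|\ge1$, and each node of $X$ lies in at most $h$ clusters. By Lemma~\ref{lem:few},
\[
m\le\sum_{C\text{ damaged}}2|X\cap C|\,(1+\log_2n)\le2\kappa h^2 .
\]
Write $P=Q_0z_1Q_1\cdots z_mQ_m$, where $z_a\in Z$ and each $Q_a$ is a possibly empty path in $\G-Z$. By Lemma~\ref{lem:sweep}, copy number $a+1$ of $W$ in \eqref{eq:sigma} carries a replacement for $Q_a$. The list $U$ following it contains $z_{a+1}$. Thus $\sigma_\kappa$ carries a walk, and hence a path, from $u$ to $v$ in $\G-X$. The load is bounded in \eqref{eq:load}. \eop

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{(Necessity)} Part (a) is a standard indistinguishability argument \cite{flm,tv}, included to cover general families $\F$. Suppose that $Y=\R_i(B\cup F)$ and $Y'=\R_j(B\cup F')$ are disjoint. All in-neighbors of $Y$ outside $Y$ lie in $B\cup F$, and those of $Y'$ outside $Y'$ lie in $B\cup F'$. Take $\Delta>c$ and consider three executions with $\tau=1$.
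\begin{itemize}
\item In $E_0$, the adversary set is $F$ and all normal nodes start at 0. The nodes of $F\setminus B$ send to $Y$ what they send in $E$.
\item In $E_1$, the adversary set is $F'$ and all normal nodes start at $\Delta$. The nodes of $F'\setminus B$ send to $Y'$ what they send in $E$.
\item In $E$, the adversary set is $B$. The nodes of $Y'$ start at $\Delta$ and the other normal nodes at 0. The nodes of $B\setminus F$ send to $Y$ what they send in $E_0$. The nodes of $B\setminus F'$ send to $Y'$ what they send in $E_1$.
\end{itemize}
Adversary nodes send nothing else. Every copied message comes from a node that is normal in the execution being copied. The three executions are therefore well defined by a joint induction on time.

By the same induction, the nodes of $Y$ receive identical messages in $E$ and $E_0$. Safety in $E_0$ keeps them at 0. Likewise, the nodes of $Y'$ stay at $\Delta$ in $E$. Hence agreement fails in $E$.

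\emph{(Sufficiency)} A node transmits only in its own slots. By \eqref{eq:load} with $\kappa=2f$, their number per phase is at most
\[
(2h+1)(4fh^2+1)\le15fh^3 .
\]

For safety, let $\underline{x}$ and $\overline{x}$ be the smallest and largest normal states at the start of phase $p$. Every normal node has entries for $F=\A$. These are changed only by tables that normal nodes sent in the same phase. By induction over the receptions, $\overline{y}_i^{\A}\le\overline{x}$ and $\underline{y}_i^{\A}\ge\underline{x}$ for all $i\in\N$. It follows that
\begin{equation}\label{eq:safe}
\underline{x}\le b_i\le x_i\le a_i\le\overline{x}
\end{equation}
regardless of the delays. This proves safety and $V_p\le V_{p-1}$.

Now let $p>p_\tau$, so that $\lambda_p\ge\tau$, and take $i,j\in\N$. In step~4, let $F$ attain the minimum of $\overline{y}_i^F$ and let $F'$ attain the maximum of $\underline{y}_j^{F'}$. The 3-reach condition provides a node
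\[
u\in\R_i(\A\cup F)\cap\R_j(\A\cup F').
\]
Since $|\A\cup F|\le2f$, Theorem~\ref{thm:schedule} gives a path $u=v_0,\dots,v_m=i$ that avoids $\A\cup F$ and whose nodes own slots $s_0<\dots<s_m$.

We claim that $\overline{y}_{v_t}^F\ge\lfloor x_u\rfloor_{c_0}$ at the start of slot $s_t$. For $t=0$, this follows from the reset step. Assume it for some $t<m$. The normal node $v_t$ either sends its table in slot $s_t$ or has sent the same table earlier in the phase. As $\lambda_p\ge\tau$, the table reaches $v_{t+1}$ by the start of slot $s_{t+1}$. Neither node lies in $F$, so step~3 proves the claim for $t+1$.

These entries never decrease within a phase, and thus $a_i\ge\lfloor x_u\rfloor_{c_0}$. In the same way, a path from $u$ to $j$ avoiding $\A\cup F'$ gives $b_j\le\lceil x_u\rceil_{c_0}$. Hence $b_j-a_i\le c_0$. By \eqref{eq:safe}, the new states satisfy
\[
x_j-x_i=\frac{(a_j-b_i)+(b_j-a_i)}{2}\le\frac{V_{p-1}+c_0}{2}.
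\]
Therefore $V_p-c_0\le(V_{p-1}-c_0)/2$, and \eqref{eq:rate} follows. For $\lambda_p=2^{p-1}$, we have $p_\tau=\lceil\log_2\tau\rceil$, which gives \eqref{eq:count}. \eop

\subsection{Discussion}

By \eqref{eq:rate}, the error level $c$ is reached asymptotically whenever $c_0\le c$. The condition in \cite{yi22} is $c_0\le\gamma^{N\theta}c/(4N\theta)$, where $N=|\N|$, $\gamma<1$ bounds the weights from below, and $\theta$ bounds the update intervals. On the other hand, that algorithm needs only local knowledge of the graph and allows asynchronous updates.

A phase has at most $Kn$ slots. Suppose that the nodes know a bound $\Delta\ge V_0$ with $\Delta>c$. Let $c_0\le c/2$ and $\beta=\lceil\log_2(2\Delta/c)\rceil$. If they also know $\tau$, they can use $\lambda_p=\tau$ and stop for good after $\beta$ phases. This takes at most $K\beta$ transmissions per node and $Kn\tau\beta$ steps.

If $\tau$ is unknown, the default slot lengths reach the error level within $O(Kn\tau\Delta/c)$ steps. Doubling them only every $\beta$ phases lowers this to $4Kn\tau\beta$ steps, with at most $K\beta(\lceil\log_2\tau\rceil+1)$ transmissions per node. For unknown $\tau$ we do not give a stopping rule. With the default lengths, a node transmits at most $K(\log_2(k+1)+1)$ times up to time $k$, whatever the attack.

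\section{Examples}

We now examine two families of networks analytically.

\subsection{Networks That Require Many Slots}

The dependence on $n$ in Theorem~\ref{thm:schedule} cannot be removed. The following bound concerns resilient schedules, not arbitrary consensus algorithms.

\begin{proposition}
For each integer $L\ge2$, there is a directed graph with $n\le3L^{L-1}$ nodes on which every 1-resilient schedule has load at least $L=\Omega(\log n/\log\log n)$.
\end{proposition}

\emph{Proof:} Let $H_0$ be a single node, which is both its entry and its exit. Build $H_d$ from copies $C_1,\dots,C_L$ of $H_{d-1}$. Add edges from the exit of $C_a$ to the entries of $C_{a-1}$ and $C_{a+1}$, where these exist. Add a new entry with an edge to the entry of $C_1$, and a new exit with an edge from the exit of $C_L$. Then $H_d$ has at most $3L^d$ nodes. We take $\G=H_{L-1}$.

Fix a 1-resilient schedule. A \emph{crossing} of a copy $C$ is an interval of positions that carries a path within $C$ from its entry to its exit. We show, for $m=1,\dots,L$, that some copy of $H_{L-m}$ has $m$ disjoint crossings. The case $m=L$ is the assertion, and the case $m=1$ follows from $X=\emptyset$.

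Let $m<L$, and let $C$ be such a copy, built from $C_1,\dots,C_L$. Each $C_a$ can be entered only at its entry and left only from its exit. So a path through $C$ passes through $C_1,\dots,C_L$ in this order. We obtain pairwise disjoint crossings $I_{t,a}$ of $C_a$, for $1\le t\le m$, which occur in the lexicographic order of $(t,a)$.

Now remove the exit of $C$. The exit of $C_1$ is still reachable from the entry of $C_L$, but only through $C_L,\dots,C_1$ in this order. Hence there are disjoint crossings $J_a$ of $C_a$ with $J_{a+1}$ before $J_a$. Suppose that each $J_a$ meets some $I_{t(a),a}$. Then $(t(a+1),a+1)$ precedes $(t(a),a)$, and so $t(a+1)<t(a)$ for all $a<L$. This is impossible because $m<L$. Thus some $J_a$ is disjoint from $I_{1,a},\dots,I_{m,a}$, and $C_a$ has $m+1$ disjoint crossings. \eop

\subsection{Scalar Messages in Well-connected Networks}

Consider the $f$-total model. Call $\G$ \emph{$(2f+1)$-connected} if it remains strongly connected after any $2f$ or fewer nodes are removed. Every undirected graph satisfying the 3-reach condition is $(2f+1)$-connected and has $n>3f$ \cite{dolev,stv}. In such networks, large packages can be avoided, with a bound on the total number of messages.

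\begin{proposition}
Let Assumption~\ref{ass} and the $f$-total model hold, and let $\G$ be $(2f+1)$-connected with $n>3f$. There is a safe algorithm satisfying \eqref{eq:rate} with $c_0=0$ in which each message carries one scalar and a slot label to one neighbor. The normal nodes send at most
\[
24f^2n+(2f+1)\,n\,(1+\ln n)
\]
messages per phase in total.
\end{proposition}

\emph{Proof:} Fix a set $\mathcal{U}$ of $3f+1$ nodes. Values travel along prescribed paths, as in \cite{dolev}. Each hop has its own slot, and the label identifies the phase and the slot. A relay forwards the first value it received for the preceding hop, if there is one. A destination replaces a missing value by its own state. A phase has two stages.

In the first stage, each $j\in\mathcal{U}$ sends its state to every other $i\in\mathcal{U}$ along $2f+1$ internally disjoint paths, which exist by Menger's theorem. Node $i$ takes their median as its estimate of $x_j$. From the $3f$ estimates and its own state, it discards the $f$ largest and the $f$ smallest. At the end of the stage, it moves to the midpoint of the remaining range. There are at most $12f^2$ ordered pairs, each using at most $2n$ hops.

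For the second stage, fix for each $t\notin\mathcal{U}$ a set of $2f+1$ paths from $\mathcal{U}$ to $t$ that share only $t$. Order the nodes with $\mathcal{U}$ first and the others uniformly at random. Shorten each path so that it starts at the last of its nodes that precedes $t$ in this order. It keeps at least $m$ hops only if the $m-1$ nodes just before $t$ on the path all follow $t$ in the order. This has probability at most $1/m$. The expected length is therefore at most $1+\ln n$. Fix an order for which the total length is at most $(2f+1)n(1+\ln n)$. Following this order, each $t$ receives the updated states of the starting nodes along its shortened paths and moves to their median.

In each median for a normal $j$, and in each median of the second stage, at most $f$ of the $2f+1$ paths contain an adversary node. Also, at most $f$ estimates concern adversary nodes. Thus every new state lies in the range of the normal states at the start of the phase, which proves safety.

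Let $\lambda_p\ge\tau$. Then all estimates of normal states are exact. Let $z$ be the median of the states of $2f+1$ fixed normal nodes of $\mathcal{U}$. Every remaining range in the first stage contains $z$ and lies in the old range $[\underline{x},\overline{x}]$. Its midpoint therefore lies in $[(\underline{x}+z)/2,(\overline{x}+z)/2]$. By induction along the order, so do all medians of the second stage. Hence $V_p\le V_{p-1}/2$. \eop

\section{Conclusion}

For known networks with a common clock and bounded link delays, package relays attain the best resilience available to deterministic algorithms. After $\lceil\log_2\tau\rceil$ initial phases, each bit of accuracy costs a node $O(f\log^3n)$ transmissions. The reason is that one short schedule preserves reachability under all small fault sets.

The gain is asymptotic: with our constants and $f=1$, the bound $K$ falls below $n$ only near $n=10^5$. The schedule is designed offline, and we have not addressed the cost of finding the minimum separators. Three questions remain for general directed networks: whether the packages can be made polynomial in both $n$ and $f$, whether the nodes can stop without knowing $\tau$, and whether the clock can be dropped, all at a comparable number of transmissions.

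\end{document}
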